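# What a Nonzero SVM Slope Estimates in Severely Imbalanced Binary Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outcomes of a binary choice model are severely imbalanced, the population slope of the unweighted support vector machine (SVM) is zero. We ask what the sample slope estimates when it is nevertheless nonzero. For a monotone choice probability and elliptical covariates with light tails, its direction is consistent conditionally on being nonzero, at every level of imbalance. Among elliptical designs with a tail index, this holds under severe imbalance if and only if the covariates have moments of all orders. For normal covariates, we obtain the exact asymptotic probability of a nonzero slope and show that the direction is conditionally $\sqrt n$-consistent and asymptotically normal. Beyond the imbalance threshold, its variance exceeds the sandwich formula by an explicit factor.

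## 1 Introduction

Classification algorithms can often be read as estimators of econometric models. Chang, Park and Yan (2026), CPY hereafter, establish such a reading for the support vector machine (SVM) of Cortes and Vapnik (1995). In a binary choice model (BCM) whose covariates have a linear conditional mean given the index, the SVM slope converges to a positive multiple of the true slope as long as class imbalance stays below an explicit threshold. Beyond the threshold, CPY report very large simulated errors for a ratio of SVM coefficients, and they use class weights to restore consistency.

An estimator of a direction can fail by returning no direction or by returning a wrong one. A zero slope is visible to the user, while a wrong direction is not. The relevant question for someone holding a nonzero SVM slope is therefore whether it can be trusted, given that the population may lie beyond the threshold. One might expect not, since the population slope is then zero and a nonzero estimate is due entirely to sampling error.

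Our main finding is that this sampling error points in the right direction. We prove three results, for a monotone choice probability and a fixed number of covariates.

1. For elliptical covariates with light tails, the direction of the SVM slope is consistent conditionally on the slope being nonzero. No restriction on imbalance is needed (Theorem 3.2).
2. For normal covariates, the direction is conditionally $\sqrt n$-consistent and asymptotically normal, both at and beyond the threshold. The probability of a nonzero slope tends to $1/2$ at the threshold. Beyond it, the probability is asymptotic to $Cn^{-1/2}M_*^n$ with explicit $C$ and $M_*<1$ (Theorem 3.4).
3. Conditional consistency fails for elliptical covariates with polynomial tails. It can also fail under the linear conditional mean condition alone, even with normal tails (Theorem 4.1 and Proposition 4.3).

Earlier work does not address this question, as far as we know. Rifkin, Pontil and Verri (1999) characterize the data sets on which the SVM slope is zero. The limit theory of Koo, Lee, Kim and Park (2008) and of CPY requires a nonzero population slope. The proportionality results of Ruud (1983), Li and Duan (1989) and Li, Artemiou and Li (2011) concern the population minimizer, and carry no information on direction when its slope vanishes.

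Conditioning on the event that an estimate is reported is the viewpoint of selective inference; see Fithian, Sun and Taylor (2014). Our tools include exponential tilting (Bahadur and Ranga Rao, 1960; Csiszár, 1984) and the single large jump principle (Nagaev, 1979). Curvature corrections like our variance factor appear for smooth problems in Bolthausen (1986) and Andriani and Baldi (1997), where a nondegenerate dominating point is assumed. Here the loss is not smooth, and the location, uniqueness and nondegeneracy of that point must be derived from the BCM.

Section 2 sets up the problem. Section 3 gives the positive results, Section 4 shows their limits, and Section 5 concludes. All proofs are in the Appendix.

As for notation, $[v]_+=\max\{v,0\}$, $e_j$ is the $j$-th coordinate vector, and $\phi$ and $\Phi$ are the standard normal density and distribution function. We write $x_n\sim y_n$ if the ratio tends to one. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between appearances.

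## 2 Preliminaries

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\{-1,1\}\times\mathbb R^m$, where $m\ge2$.

### 2.1 Support Vector Machine

The SVM estimator $(\hat\alpha,\hat\beta)$ minimizes

$$
\sum_{i=1}^n\big[1-Y_i(\alpha+X_i'\beta)\big]_++\lambda_n\|\beta\|^2,\qquad \lambda_n>0. \tag{1}
$$

The slope $\hat\beta$ is unique because the penalty is strictly convex. We write $E_n=\{\hat\beta\neq0\}$.

### 2.2 Binary Choice Model

Let $Y=\operatorname{sgn}(V-U)$, with index $V=\alpha_0+X'\beta_0$ and $\beta_0\ne0$. Let $Z$ be $V$ standardized to mean zero and variance one.

**Assumption 2.1.** $X=\mathbb EX+L\xi$, where $L$ is invertible and $\xi$ is spherically symmetric with identity covariance and an everywhere positive density.

We choose $L$ so that $\xi=(Z,W')'$, and put $R=\|\xi\|$.

**Assumption 2.2.** $\mathbb P\{Y=1\mid X\}=\Pi(Z)$, where $\Pi:\mathbb R\to(0,1)$ is nondecreasing and Lipschitz, and $\Pi(-\infty)<1/2<\Pi(\infty)$.

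Assumption 2.2 holds whenever $U$ is independent of $X$ with a bounded positive density. Monotonicity is a restriction that CPY do not impose. Replacing $(Y,X)$ by $(-Y,-X)$ if necessary, we take $p=\mathbb P\{Y=1\}\ge1/2$.

We call $\hat\beta$ *conditionally consistent* if, for every $\epsilon>0$,

$$
\mathbb P\left\{\left\|\frac{\hat\beta}{\|\hat\beta\|}-\frac{\beta_0}{\|\beta_0\|}\right\|>\epsilon\ \middle|\ E_n\right\}\to0 .
$$

### 2.3 Imbalance and Zero Slopes

Reparametrize by $\theta=(a,b)$, where $\alpha+X'\beta=1+a+b'\xi$. Then $b=L'\beta$, the true direction is $e_1$, and $\theta=0$ is the rule that always predicts the majority class. Define

$$
g(1,v)=[-v]_+,\qquad g(-1,v)=v,\qquad g_\theta=g(Y,a+b'\xi).
$$

Let $G(\theta)=\mathbb Eg_\theta$ and $G_n(\theta)=\sum_ig(Y_i,a+b'\xi_i)$. Both are convex and positively homogeneous. If $N_n$ is the number of observations with $Y_i=-1$, the objective (1) equals $2N_n+G_n(\theta)+\Gamma_n(\theta)$, where

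$$
\Gamma_n(\theta)=\sum_{i:Y_i=-1}[-2-a-b'\xi_i]_++\lambda_n\|\beta\|^2\ge0 .
$$

We call $\theta$ a *descent direction* if $G_n(\theta)<0$, and let $D_n$ be the event that one exists. The next lemma is a primal version of the criterion of Rifkin, Pontil and Verri (1999), and uses no distributional assumption.

**Lemma 2.1.** *On $E_n$ we have $G_n(\hat\theta)+\Gamma_n(\hat\theta)<0$. Moreover, $D_n\cap\{N_n\le n/2\}\subset E_n\subset D_n$.*

Note that $N_n>n/2$ exactly when $(-1,0)$ is a descent direction.

Put $\theta_s=(-s,e_1)$ and $\Delta=\inf_{s\in\mathbb R}G(\theta_s)$, where

$$
G(\theta_s)=(2p-1)s-\mathbb EYZ+\mathbb E\,\Pi(Z)[Z-s]_+ . \tag{2}
$$

If $p=1/2$, then $\Delta=-\mathbb EYZ<0$. If $p>1/2$, the infimum is attained only at the point $\bar s$ with $\mathbb P\{Y=1,Z<\bar s\}=1-p$, and

$$
\Delta=\mathbb EZ1\{Y=-1\}-\mathbb EZ1\{Y=1,Z<\bar s\}.
$$

Thus the non-severe imbalance condition of CPY, their Assumption 3.5, is $\Delta<0$. We call the imbalance *critical* if $\Delta=0$ and *severe* if $\Delta>0$.

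## 3 Conditional Asymptotics for SVM Estimator

### 3.1 Asymptotic Framework

The usual argument for slope consistency compares expected losses. A rare event depends on the whole distribution of the loss, so we need a stronger comparison. It comes from a rearrangement argument of Neyman–Pearson type.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $b\neq e_1$ be a unit vector. For every $x\in\mathbb R$,*

$$
\begin{aligned}
&\mathbb P\{Y=-1,Z<x\}-\mathbb P\{Y=-1,b'\xi<x\}\\
&\qquad=\mathbb P\{Y=1,b'\xi<x\}-\mathbb P\{Y=1,Z<x\}>0 .
\end{aligned}
$$

*Consequently, $g(Y,b'\xi-s)$ is strictly stochastically larger than $g(Y,Z-s)$ for every $s$.*

Under severe imbalance, the chance that some $\theta_s$ is a descent direction is governed by

$$
M(t,s)=\mathbb E\exp\{-t\,g(Y,Z-s)\},\qquad M_*=\sup_{s\in\mathbb R}\ \inf_{t\ge0}M(t,s).
$$

### 3.2 Conditional Consistency

We say that $R$ has *tail index* $\nu\in(0,\infty]$ if $\mathbb P\{R>rx\}/\mathbb P\{R>x\}\to r^{-\nu}$ as $x\to\infty$, for every $r>1$.

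**Assumption 3.1.** Either $\mathbb Ee^{tR}<\infty$ for some $t>0$, or $R$ has tail index $\infty$.

This covers normal, exponential, Weibull and lognormal tails.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\lambda_n=o(n)$. Then $\hat\beta$ is conditionally consistent, whatever the value of $\Delta$. Moreover, $\mathbb P(E_n)\to1$ if $\Delta<0$, and $\mathbb P(E_n)\to0$ if $\Delta>0$.*

The case $\Delta<0$ is essentially Theorem 3.4 of CPY. The new cases are $\Delta\ge0$, for which the proof allows any positive $\lambda_n$.

### 3.3 Asymptotic Distributions

Now let $X$ be normal. We measure the error in direction by

$$
\hat\gamma=(\hat b_2,\dots,\hat b_m)'/\hat b_1,\qquad \hat b=L'\hat\beta,
$$

defined arbitrarily if $\hat b_1=0$.

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold with $X$ normal, and let $\Delta>0$. Then $M$ has exactly one stationary point $(t_*,s_*)$ in $(0,\infty)\times\mathbb R$. The point $s_*$ is the unique maximizer of $\inf_{t\ge0}M(t,s)$, and $M(t_*,s_*)=M_*\in(p,1)$. Furthermore, $\partial_s^2M(t_*,s_*)<0$.*

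When $\Delta=0$, set $(t_*,s_*,M_*)=(0,\bar s,1)$. In both cases, write

$$
g_*=g(Y,Z-s_*),\qquad \psi=1\{Y=-1\}-1\{Y=1,Z<s_*\},
$$

and define the tilted law $\tilde{\mathbb P}$ by $d\tilde{\mathbb P}/d\mathbb P=e^{-t_*g_*}/M_*$. Let

$$
H=\frac{\phi(s_*)\Pi(s_*)}{M_*},\qquad J=\tilde{\mathbb E}\psi^2,\qquad \kappa=\frac{t_*J}{H},
$$

$$
\omega^2=\tilde{\mathbb E}g_*^2,\qquad J_0=J-\frac{(\tilde{\mathbb E}g_*\psi)^2}{\omega^2}.
$$

Differentiation gives $\partial_s^2M(t_*,s_*)=-t_*M_*H(1-\kappa)$. Hence $0<\kappa<1$ when $\Delta>0$, by Lemma 3.3.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold with $X$ normal.*

*(a) If $\Delta=0$ and $\lambda_n=o(\sqrt n)$, then $\mathbb P(E_n)\to1/2$ and, conditionally on $E_n$,*

$$
\sqrt n\,\hat\gamma\to_d N\Big(0,\frac{J}{H^2}I_{m-1}\Big).
$$

*(b) If $\Delta>0$, then for any positive $\lambda_n$,*

$$
\mathbb P(E_n)\sim\frac{M_*^n}{t_*\omega\sqrt{2\pi n}}\Big(1-\frac{t_*J_0}{H}\Big)^{-1/2}(1-\kappa)^{-(m-1)/2}
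$$

*and, conditionally on $E_n$,*

$$
\sqrt n\,\hat\gamma\to_d N\Big(0,\frac{1}{1-\kappa}\,\frac{J}{H^2}I_{m-1}\Big).
$$

*Also conditionally on $E_n$, we have $\|\hat\beta\|=O_p(1/\sqrt{\log n})$, and $n^{-1}\sum_if(Y_i,X_i)\to_p\tilde{\mathbb E}f(Y,X)$ for every bounded measurable $f$.*

The length of the slope thus vanishes while its direction keeps the parametric rate. By the last statement, a sample with a nonzero slope looks like a sample from $\tilde{\mathbb P}$. The sandwich variance computed under that law is $J/H^2$. Intervals based on it are too short by the factor $\sqrt{1-\kappa}$.

**Remark 3.1** (Models near the threshold). Consider a sequence of models whose log likelihood ratio against a critical model is $n^{-1/2}\sum_i\ell(Y_i,Z_i)-\mathbb E\ell^2/2+o_p(1)$, with $\mathbb E\ell=0$ and $\mathbb E\ell^2<\infty$. A probit intercept at distance of order $n^{-1/2}$ from the threshold is an example. The proof of part (a) shows that, with probability tending to one, $E_n$ coincides with $\{\sum_ig_{*i}<0\}$. On that event, $\sqrt n\hat\gamma=-H^{-1}n^{-1/2}\sum_i\psi_iW_i+o_p(1)$. Since $\psi W$ is uncorrelated with $g_*$ and $\ell$, Le Cam's third lemma gives $\mathbb P(E_n)\to\Phi(-\mathbb E(g_*\ell)/\omega)$ along the sequence, with the same conditional limit for $\sqrt n\hat\gamma$.

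**Illustration: the probit design of CPY.** Table 1 of CPY uses normal covariates and errors, with the threshold near $\alpha_0=1.453$. For $\alpha_0\in\{1.5,2,3\}$, it reports root mean squared errors for $\hat\beta_1/\hat\beta_2$ between about $0.4$ and $66$. By Theorem 3.4, in large samples the exact ratio is usually $0/0$ in these designs, and is $\sqrt n$-consistent when it is defined. This suggests that the large errors come mainly from ratios of numerical approximations to zero. We have not rerun the simulations.

## 4 SVM and Covariate Distributions

### 4.1 Effect of Heavy Tails

With polynomial tails, a single minority observation of size proportional to $n$ can produce a nonzero slope. That observation need not lie along the true direction.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\Delta>0$, and let $R$ have a finite tail index. Then, for large $n$,*

$$
c\,n\mathbb P\{R>n\}\le\mathbb P(E_n)\le C\,n\mathbb P\{R>n\},
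$$

*and $\hat\beta$ is not conditionally consistent.*

A variable with a tail index has moments of all orders exactly when the index is infinite. Theorems 3.2 and 4.1 therefore give a dichotomy.

**Corollary 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $\Delta>0$, and suppose that $R$ has a tail index. Then $\hat\beta$ is conditionally consistent if and only if $\mathbb E\|X\|^k<\infty$ for every $k$.*

In particular, conditional consistency fails for multivariate $t$ covariates, however large the degrees of freedom.

### 4.2 Insufficiency of the Linear Conditional Mean

Below the threshold, CPY need only that $\mathbb E(X\mid V)$ be linear in $V$. This cannot replace ellipticity in Theorem 3.2.

**Proposition 4.3.** *Let $X=(Z,W)'$ with $Z\sim N(0,1)$ and $\beta_0=e_1$, and let Assumption 2.2 hold with $\Delta>0$. Let $W$ be independent of $(Y,Z)$, with the mixture law $(1-\eta)N(0,\eta^4)+\eta N(0,1)$. There is $c_0>0$ such that, for every sufficiently small $\eta>0$,*

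$$
\mathbb P\{|\hat\beta_2|>c_0\hat\beta_1\mid E_n\}\to1 .
$$

Here $W$ is irrelevant and usually close to zero, much like a rare dummy variable. A chance association between its few large values and the minority class is far more likely than a descent direction near the truth.

## 5 Conclusion

For a monotone BCM with light-tailed elliptical covariates, severe imbalance makes the SVM return a zero slope, but asymptotically it does not make a nonzero slope misleading. With normal covariates, a nonzero slope estimates the true direction at the usual rate, with variance inflated by $1/(1-\kappa)$. This protection is lost under polynomial tails, and can be lost without ellipticity. We have not derived the conditional limit distribution for nonnormal designs, nor an estimator of $\kappa$.

# Appendix

## A Proofs for Sections 2.3, 3.1 and 3.2

**Proof of Lemma 2.1.** The objective equals $2N_n$ at $\theta=0$. On $E_n$ this point is not a minimizer, since the slope is unique. This gives the first claim and $E_n\subset D_n$.

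Conversely, if $N_n\le n/2$, then $\theta=0$ is optimal among points with $b=0$. If also $G_n(\theta)<0$, then $G_n(h\theta)+\Gamma_n(h\theta)=hG_n(\theta)+O(h^2)<0$ for small $h>0$. Hence $\hat\beta\ne0$. ∎

**Proof of Lemma 3.1.** Since $b'\xi$ and $Z$ have the same law, both differences equal

$$
d(x)=\mathbb E\big(\Pi(x)-\Pi(Z)\big)\big(1\{Z<x\}-1\{b'\xi<x\}\big).
$$

The integrand is nonnegative. As $\Pi$ is not constant, for large $K$ it is positive on at least one of $\{Z<-K,\,b'\xi>x\}$ and $\{Z>K,\,b'\xi<x\}$. Both are nonempty open sets of values of $\xi$, so $d(x)>0$. Finally,

$$
\mathbb P\{g(Y,Z-s)<y\}-\mathbb P\{g(Y,b'\xi-s)<y\}=d(s+y)+1\{y>0\}d(s-y)>0.\qquad∎
$$

We need three lemmas for Theorem 3.2. Let $t_0=\sup\{t\ge0:\mathbb Ee^{tR}<\infty\}$. For a closed cone $\mathcal K$, let $D_n(\mathcal K)$ be the event that $\mathcal K$ contains a descent direction. Note that

$$
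-g_\theta\le|a|+\|b\|R,\qquad |g_\theta-g_{\vartheta}|\le\|\theta-\vartheta\|(1+R). \tag{3}
$$

**Lemma A.1.** *If $\Delta>0$, then $M_*>\max\{p,2\sqrt{p(1-p)}\}$ and $\liminf n^{-1}\log\mathbb P(D_n)\ge\log M_*$.*

*Proof.* If $\Pi(s)<1/2$, then for all $t\ge0$,

$$
M(t,s)\ge\mathbb P\{Y=1,Z\ge s\}+\mathbb P\{Y=-1,Z<s\}>p .
$$

Next, let $\mathbb P_q$ give the class $Y=1$ probability $q$, keeping the laws of $Z$ given $Y$. By monotonicity of $\Pi$,

$$
\lim_{s\to\infty}\mathbb E_{1/2}\,g_{\theta_s}=\tfrac12\big(\mathbb E(Z\mid Y=-1)-\mathbb E(Z\mid Y=1)\big)<0 .
$$

So $\mathbb E_qg_{\theta_s}<0$ for some $s$ and some $q\in(1/2,p)$. Put $I(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Jensen's inequality under $\mathbb P_q$ gives, for all $t\ge0$,

$$
M(t,s)\ge\exp\{-I(q)-t\mathbb E_qg_{\theta_s}\}\ge e^{-I(q)}>e^{-I(1/2)}=2\sqrt{p(1-p)} .
$$

The Cramér–Chernoff theorem, which needs no moment condition (van der Vaart, 1998, Proposition 14.23), states that

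$$
n^{-1}\log\mathbb P\{G_n(\theta_s)\le0\}\to\log\inf_{t\ge0}M(t,s).
$$

The law of $g_{\theta_s}$ is continuous apart from an atom at zero of mass at most $p$, so $\mathbb P\{G_n(\theta_s)=0\}\le p^n$. The second claim follows because $M_*>p$. ∎

Call $\theta\neq0$ *dominated* if $\mathbb Ee^{-tg_\theta}<M_*$ for some $t>0$ with $t\|b\|<t_0$. This property is invariant under positive scaling of $\theta$.

**Lemma A.2.** *Let $\Delta>0$ and $t_0>0$.*

*(a) Every $\theta\ne0$ for which $b$ is not a positive multiple of $e_1$ is dominated.*

*(b) If all nonzero points of a closed cone $\mathcal K$ are dominated, then $\mathbb P(D_n(\mathcal K))\le CM_*^ne^{-cn}$.*

*Proof.* The direction $\xi/R$ is uniform and independent of $R$, and $1-\Pi\ge1/2$ far to the left. Hence, for each $s$ and each $r\in(0,1)$, there is $c>0$ with

$$
\mathbb P\{-g_{\theta_s}>rx\}\ge c\,\mathbb P\{R>x\}\quad\text{for all large }x. \tag{4}
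$$

Thus $M(t,s)=\infty$ for $t>t_0$. Both facts also hold when $t_0=0$.

(a) At $\theta=(1,0)$ and $\theta=(-1,0)$, the infimum of $\mathbb Ee^{-tg_\theta}$ over $t>0$ is $p$ and $2\sqrt{p(1-p)}$, respectively. Lemma A.1 covers these points.

Otherwise, scale so that $\theta=(-s,b)$ with $\|b\|=1$ and $b\ne e_1$. The function $M(\cdot,s)$ is lower semicontinuous, tends to infinity, and has right derivative $-G(\theta_s)<0$ at zero. It therefore has a minimizer $t_s>0$, and $t_s\le t_0$. By Lemma 3.1,

$$
\mathbb Ee^{-t_sg_\theta}<M(t_s,s)\le M_* .
$$

By dominated convergence, $\mathbb Ee^{-tg_\theta}<M_*$ also for $t$ slightly below $t_s$.

(b) For each unit vector $\theta\in\mathcal K$, (3) and dominated convergence give $t,\eta>0$ with $\mathbb E\exp\{-tg_\theta+t\eta(1+R)\}<M_*$. By Markov's inequality, the $n$-th power of this expectation bounds the probability of a descent direction within distance $\eta$ of $\theta$. Finitely many such balls cover the unit vectors of $\mathcal K$. ∎

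**Lemma A.3.** *Suppose that $G(\theta)\ge d\|b\|+4\delta\|\theta\|$ on a closed cone $\mathcal K$, where $d\ge0$ and $\delta>0$. If $K>0$ and $\mathbb E[R-K]_+<\delta$, then*

$$
\mathbb P(D_n(\mathcal K))\le Ce^{-cn}+\mathbb P\Big\{\sum_i[R_i-K]_+>n(d+2\delta)\Big\}.
$$

*Proof.* Replacing $\xi$ by $\xi\min\{1,K/R\}$ changes $g_\theta$ by at most $\|b\|[R-K]_+$. The modified loss is bounded and Lipschitz in $\theta$ on the unit sphere. Hoeffding's inequality on a finite net shows that, outside an event of probability $Ce^{-cn}$, its sample mean is at least $G(\theta)-2\delta\|\theta\|$ for all $\theta$. Then, on $\mathcal K$,

$$
G_n(\theta)\ge n(d+2\delta)\|b\|-\|b\|\sum_i[R_i-K]_+ .\qquad∎
$$

**Proof of Theorem 3.2.** First let $\Delta<0$. The risk $Q(\theta)=\mathbb E[1-Y(1+a+b'\xi)]_+$ is convex, and it is coercive because $0<\Pi<1$. The origin minimizes $Q$ on $\{b=0\}$, but its directional derivative $G(\theta_s)$ is negative for some $s$. So every minimizer has $b\neq0$. For $b=hv$ with $h>0$ and $\|v\|=1$,

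$$
Q(\theta)=h\int_{-\infty}^{-a/h}\mathbb P\{Y=1,v'\xi<x\}\,dx+h\int_{-(2+a)/h}^{\infty}\mathbb P\{Y=-1,v'\xi\ge x\}\,dx .
$$

By Lemma 3.1, every minimizer has $v=e_1$. Convexity and uniform convergence on compact sets imply that the distance from $\hat\theta$ to the compact set of minimizers tends to zero in probability. This proves the case $\Delta<0$.

Now let $\Delta\ge0$, so that $p>1/2$. For $\epsilon\in(0,1)$, define the closed cone

$$
\mathcal B_\epsilon=\{(a,b):b_1\le(1-\epsilon)\|b\|\}.
$$

It contains $(-1,0)$. By Lemma 2.1, conditional consistency follows from

$$
\mathbb P(D_n(\mathcal B_\epsilon))=o(\mathbb P(D_n)). \tag{5}
$$

We have $G(1,0)=1-p>0$ and $G(-1,0)=2p-1>0$. Together with Lemma 3.1 and compactness, this gives $\delta>0$ such that

$$
G(\theta)\ge\Delta\|b\|+4\delta\|\theta\|\quad\text{on }\mathcal B_\epsilon . \tag{6}
$$

If $\Delta=0$, then (6) and the uniform law of large numbers give $\mathbb P(D_n(\mathcal B_\epsilon))\to0$. The central limit theorem gives $\mathbb P\{G_n(\theta_{\bar s})<0\}\to1/2$, so (5) holds.

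If $\Delta>0$, then $G$ is positive away from the origin, so $\mathbb P(E_n)\le\mathbb P(D_n)\to0$. When $t_0>0$, (5) follows from Lemmas A.1 and A.2.

It remains to treat $\Delta>0$ with $t_0=0$ and tail index $\infty$. Here $M_*=1$, so $\mathbb P(D_n)=e^{-o(n)}$. Let $T=-g_{\theta_{\bar s}}$, which has mean $-\Delta$, and let $r=(\Delta+\delta)/(\Delta+2\delta)$. For $r<r'<1$, (4) gives $\mathbb P\{T>rx\}\ge c\,\mathbb P\{R>r'x\}$ for large $x$. Hence $\mathbb P\{T>rx\}/\mathbb P\{R>x\}\to\infty$.

Fix a positive integer $k$, and take $K$ so large that

$$
\mathbb E[R-K]_+<\delta,\qquad \mathbb E\min\{T,rK\}>-\Delta-\delta,\qquad \mathbb P\{T>rx\}\ge k\,\mathbb P\{R>x\}\ \ (x\ge K).
$$

Let $q_n=\mathbb P\{\sum_i[R_i-K]_+>n(\Delta+2\delta)\}$, which tends to zero. The variable $[T-rK]_+$ is stochastically larger than the maximum of $k$ independent copies of $r[R-K]_+$. Therefore

$$
\mathbb P\Big\{\sum_i[T_i-rK]_+>n(\Delta+\delta)\Big\}\ge1-(1-q_n)^k .
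$$

The event $\{\sum_i\min\{T_i,rK\}>-n(\Delta+\delta)\}$ has probability tending to one. Both events are increasing in the independent variables $T_i$, so they are positively correlated (Harris, 1960). On their intersection, $G_n(\theta_{\bar s})<0$. Thus $\mathbb P(D_n)\ge(k-o(1))q_n$.

By (6) and Lemma A.3, $\mathbb P(D_n(\mathcal B_\epsilon))\le Ce^{-cn}+q_n$. So $\limsup\mathbb P(D_n(\mathcal B_\epsilon))/\mathbb P(D_n)\le1/k$. Since $k$ is arbitrary, (5) follows. ∎

## B Proofs for Section 3.3

**Proof of Lemma 3.3.** Let

$$
A=\mathbb E\,\Pi(Z)e^{t(Z-s)}1\{Z<s\},\qquad B=\mathbb E(1-\Pi(Z))e^{t(s-Z)},
$$

$$
w(z)=(1-\Pi(z))e^{t(s-z)}-\Pi(z)e^{t(z-s)}1\{z<s\}.
$$

The function $M$ is twice continuously differentiable, with

$$
M_s=t\,\mathbb Ew(Z),\qquad M_t=-\mathbb E(Z-s)w(Z),\qquad M_{ss}=t\{t(A+B)-\phi(s)\Pi(s)\}.
$$

At a stationary point with $t>0$, we have $\mathbb EZw(Z)=0$. Gaussian integration by parts, including the jump of $w$ at $s$, gives

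$$
0=\int\phi\,dw=\phi(s)\Pi(s)-t(A+B)-\int\phi(z)\big(e^{t(s-z)}+e^{t(z-s)}1\{z<s\}\big)\,d\Pi(z).
$$

The last integral is positive. Hence $M_{ss}<0$ at every such point.

For each $s$, we have $M_{tt}>0$, $M_t(0,s)<0$ and $M(\infty,s)=\infty$. So $M(\cdot,s)$ has a unique minimizer $t(s)>0$, which is continuously differentiable in $s$. Put $\bar M(s)=M(t(s),s)<1$. Its critical points correspond to the stationary points of $M$, and at each of them

$$
\bar M''=M_{ss}-M_{st}^2/M_{tt}<0 .
$$

Two strict local maxima would enclose a local minimum, so $\bar M$ has at most one critical point.

Finally, taking $t=v/|s|$ and then optimizing over $v>0$ shows that

$$
\limsup_{s\to-\infty}\bar M(s)\le p,\qquad \limsup_{s\to\infty}\bar M(s)\le2\sqrt{p(1-p)} .
$$

By Lemma A.1, the supremum of $\bar M$ is attained and exceeds $p$. ∎

**Local notation.** Let $\Delta\ge0$. For $u=(u_0,\gamma)\in\mathbb R\times\mathbb R^{m-1}$, let $\theta(u)$ have $a=u_0-s_*$ and $b=(1,\gamma')'$. With $\bar W=(1,W')'$, we have $g_{\theta(u)}=g(Y,Z-s_*+u'\bar W)$. Define

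$$
S_n(u)=G_n(\theta(u)),\qquad S_n^0=S_n(0),\qquad \zeta_n=\frac1{\sqrt n}\sum_i\psi_i\bar W_i,\qquad u_n^\circ=-\frac{\zeta_n}{H\sqrt n},
$$

and put $\rho_n=n^{-1/2}\log n$ and $\varepsilon_n=n^{-1/8}$. We also write $\tilde{\mathbb P}$ for the product law of the sample.

Under $\tilde{\mathbb P}$, the vector $W$ is standard normal and independent of $(Y,Z)$. The definition of $(t_*,s_*)$ gives $\tilde{\mathbb E}g_*=\tilde{\mathbb E}\psi=0$. The subdensity of $Z$ on $\{Y=1\}$ is bounded and Lipschitz, and equals $H$ at $s_*$.

Consider the remainder $r(u)=g_{\theta(u)}-g_*-\psi u'\bar W$. It equals $|Z-s_*+u'\bar W|$ if $Y=1$ and $Z-s_*$ lies between $0$ and $-u'\bar W$, and it vanishes otherwise. Integrating first over $Z$ gives

$$
\tilde{\mathbb E}r(u)=\tfrac12H\|u\|^2+O(\|u\|^3),\qquad \tilde{\mathbb E}r(u)^2\le\tilde{\mathbb E}|u'\bar W|r(u)=O(\|u\|^3). \tag{7}
$$

Since $|g_{\theta(u)}-g_*|\le|u'\bar W|$, for each fixed $\tau$ we obtain, as $u\to0$,

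$$
\tilde{\mathbb E}\exp\{\tau(g_{\theta(u)}-g_*)\}=1+\tfrac12(\tau H+\tau^2J)\|u\|^2+O(\|u\|^3). \tag{8}
$$

Call a sequence of events *rare* if its $\tilde{\mathbb P}$-probability is eventually at most $\exp(-n^c)$.

**Lemma B.1.** *Outside a rare event, $\max_i\|\bar W_i\|\le n^{1/50}$ and*

$$
\sup_{\|u\|\le2\rho_n}\left|S_n(u)-S_n^0+\frac{\|\zeta_n\|^2}{2H}-\frac{nH}{2}\|u-u_n^\circ\|^2\right|\le\varepsilon_n . \tag{9}
$$

*Proof.* The first claim is a normal tail bound. The expression in (9) is $\sum_ir_i(u)-nH\|u\|^2/2$. By (7), the variables $r_i(u)1\{\|\bar W_i\|\le n^{1/50}\}$ have variance $O(\rho_n^3)$, and their sum has mean $nH\|u\|^2/2+O(n\rho_n^3)$. They are bounded by $2\rho_nn^{1/50}$. Bernstein's inequality bounds the probability of a deviation of $\varepsilon_n/2$ by $2\exp(-cn^{1/4}/\log^3n)$. Take a union bound over an $n^{-2}$-net, and use that $r_i$ is $2\|\bar W_i\|$-Lipschitz. ∎

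Whenever $\hat b_1>0$, write $\hat\theta=\hat h\,\theta(\hat u)$ with $\hat h>0$, and put $\hat l=s_*-2/\hat h$. Then $\hat u=(\hat u_0,\hat\gamma)$ minimizes $S_n+\Lambda_n$, where

$$
\Lambda_n(u)=\frac{\Gamma_n(\hat h\theta(u))}{\hat h}=\sum_{i:Y_i=-1}[\hat l-Z_i-u'\bar W_i]_++\lambda_n\hat h\,\big\|(L')^{-1}(1,\gamma')'\big\|^2 .
$$

By Lemma 2.1,

$$
0\le\Lambda_n(\hat u)<-S_n(\hat u). \tag{10}
$$

**Proof of Theorem 3.4(b).** Call a sequence of events *negligible* if its $\mathbb P$-probability is $o(M_*^n/n)$.

*Step 1: Localization.* We show that, outside a negligible event,

$$
\text{every descent direction is }h\theta(u)\text{ for some }h>0\text{ and }\|u\|<\rho_n . \tag{11}
$$

Fix a small $\eta>0$. By Lemmas 3.3 and A.2(a), every nonzero point outside the open cone $\{h\theta(u):h>0,\|u\|<\eta\}$ is dominated. Lemma A.2(b) disposes of these points.

For $\|u\|\le\eta$, (8) with $\tau=-t_*$ gives

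$$
\mathbb Ee^{-t_*g_{\theta(u)}}=M_*\big\{1-\tfrac12t_*H(1-\kappa)\|u\|^2+O(\|u\|^3)\big\}\le M_*(1-c\|u\|^2).
$$

Adding $t_*n^{-2}\|\bar W\|$ to the exponent changes the expectation by $O(n^{-2})$. Apply Markov's inequality on an $n^{-2}$-net of $\{\rho_n\le\|u\|\le\eta\}$. The probability of a descent direction in this set is then at most $Cn^{2m}M_*^n\exp(-c\log^2n)$, which proves (11).

Under (11), the point $(-1,0)$ is not a descent direction, so $E_n$ and $D_n$ coincide.

*Step 2: Change of measure.* For the sample,

$$
d\mathbb P=M_*^n\exp(t_*S_n^0)\,d\tilde{\mathbb P}.
$$

Hence $\{S_n^0<-\log^2n\}$ is negligible. So is $F_n\cap\{S_n^0\le C\log^2n\}$ for any rare $F_n$.

We claim that $F_n\cap D_n$ is negligible too. On $D_n$ and (11),

$$
e^{t_*S_n^0}\le\sup_{\|u\|\le\rho_n}e^{-t_*(S_n(u)-S_n^0)} .
$$

By (8) with $\tau=-2t_*$ and the same net argument, the right side has second moment at most $\exp(C\log^2n)$ under $\tilde{\mathbb P}$. The Cauchy–Schwarz inequality proves the claim.

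*Step 3: Approximation of $E_n$.* Define

$$
K_n^\pm=\Big\{\|\zeta_n\|\le2H\log n,\ \ S_n^0<\frac{\|\zeta_n\|^2}{2H}\pm\varepsilon_n\Big\}.
$$

We show that, up to negligible events,

$$
K_n^-\subset E_n\subset K_n^+ . \tag{12}
$$

By Steps 1 and 2, we may assume (9) and (11). On $K_n^-$, (9) gives $S_n(u_n^\circ)<0$, which is the first inclusion.

On $E_n$, there is $u$ with $\|u\|<\rho_n$ and $S_n(u)<0$. Suppose that $\|u_n^\circ\|>2\rho_n$, and let $v$ be the point of norm $2\rho_n$ on the segment from $u$ to $u_n^\circ$. Then $\|v-u_n^\circ\|^2\le\|u-u_n^\circ\|^2-\rho_n^2$. By (9), $S_n(v)<0$ for large $n$, contradicting (11). Hence $\|u_n^\circ\|\le2\rho_n$, and (9) at $u$ gives the second inclusion.

*Step 4: The SVM solution.* We work on $E_n$ outside negligible events. By Steps 2 and 3, $S_n\ge-C\log^2n$ on the ball $\|u\|\le2\rho_n$. Thus (10) gives $\Lambda_n(\hat u)\le C\log^2n$. On this ball, also $|u'\bar W_i|\le1$ for all $i$ and large $n$.

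Let $l_n=-\sqrt{(3/2)\log n}$. As $z\to-\infty$,

$$
\tilde{\mathbb P}\{Y=-1,Z<z\}=\exp\{-z^2/2+O(|z|)\}.
$$

For fixed $x$, the number of minority observations with $Z_i<l_n+x$ is therefore binomial with mean $n^{1/4+o(1)}$. Outside a rare event, at least $n^{1/5}$ of them have $Z_i<l_n-2$, and at most $n^{1/3}$ have $Z_i<l_n+1$.

If $\hat l>l_n$, the first count gives $\Lambda_n(\hat u)\ge n^{1/5}$, which is impossible. So $\hat l\le l_n$, and $\hat h\le2/(s_*-l_n)=O(1/\sqrt{\log n})$.

By the second count, at most $n^{1/3}$ terms of the sum in $\Lambda_n$ are nonzero anywhere on the ball. The oscillation of that sum over the ball is at most $4\rho_nn^{1/3+1/50}=o(\varepsilon_n)$. The oscillation of the penalty is $O(\rho_n)$ times its value at $\hat u$, and so is $O(\rho_n\log^2n)$. Since $\hat u$ minimizes $S_n+\Lambda_n$, we get $S_n(\hat u)\le S_n(u_n^\circ)+\varepsilon_n$. Now (9) yields

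$$
\big\|\sqrt n\,\hat u+\zeta_n/H\big\|^2\le6\varepsilon_n/H . \tag{13}
$$

*Step 5: A local limit.* Let $\mu_n$ be $\sqrt n$ times the $\tilde{\mathbb P}$-law of $(S_n^0,\zeta_n)$, and let $\zeta\sim N(0,\operatorname{diag}(J_0,J,\dots,J))$. We claim that

$$
\mu_n\to\frac{dx}{\omega\sqrt{2\pi}}\otimes\mathcal L(\zeta)\quad\text{vaguely}, \tag{14}
$$

where $\mathcal L(\zeta)$ is the law of $\zeta$. This is a mixed local limit theorem of the kind in Doney (1991), and we include the short proof.

Let $\varphi$ and $\Omega$ be the characteristic function and covariance matrix of $(g_*,\psi\bar W)$ under $\tilde{\mathbb P}$. The matrix $\Omega$ is nonsingular because $g_*=\psi\cdot(Z-s_*)$. Take a positive integrable continuous function $\chi$ whose Fourier transform $\hat\chi$ has compact support, for instance $\chi(x)=(x-\sin x)/x^3$. Fourier inversion gives

$$
\int\chi(x)e^{i\tau x+iv'z}\mu_n(dx,dz)=\frac1{2\pi}\int\hat\chi\Big(\frac y{\sqrt n}-\tau\Big)\varphi\Big(\frac y{\sqrt n},\frac v{\sqrt n}\Big)^ndy .
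$$

For small $\delta$, the power is bounded in modulus by $e^{-cy^2}$ when $|y|\le\delta\sqrt n$. On the rest of the support it is exponentially small, since $g_*$ has an absolutely continuous component. By dominated convergence, the limit is

$$
\frac{\hat\chi(-\tau)}{2\pi}\int e^{-(y,v')\Omega(y,v')'/2}\,dy=\frac{\hat\chi(-\tau)}{\omega\sqrt{2\pi}}\,\mathbb Ee^{iv'\zeta}.
$$

Lévy's continuity theorem for the finite measures $\chi\mu_n$ proves (14).

We also need a tail bound. For $j\in\mathbb Z^m$ with $\|j\|\le3H\log n$, tilt $\tilde{\mathbb P}$ further by $\exp(j'\zeta_n/J)$. The normalizing constant is $\exp\{\|j\|^2/(2J)+o(1)\}$, uniformly in $j$. Under the new law the observations remain i.i.d., the variance of $g_*$ tends to $\omega^2$, and its third absolute moment stays bounded, all uniformly in $j$. By the Berry–Esseen theorem, $S_n^0$ falls in any unit interval with probability at most $C/\sqrt n$. Undoing the tilt gives, for all $x$,

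$$
\mu_n\big([x,x+1]\times(j+[0,1]^m)\big)\le C\exp\Big\{-\frac{\|j\|^2}{2J}+C\|j\|\Big\}. \tag{15}
$$

*Step 6: Conclusion.* For bounded continuous $f$, the quantity $\sqrt nM_*^{-n}\,\mathbb Ef(\zeta_n)1_{K_n^\pm}$ is the $\mu_n$-integral of $e^{t_*x}f(z)$ over

$$
\{\|z\|\le2H\log n,\ x<\|z\|^2/(2H)\pm\varepsilon_n\}.
$$

Summing (15) over unit intervals of $x$, the cube indexed by $j$ contributes at most

$$
C\exp\{-(1-\kappa)\|j\|^2/(2J)+C\|j\|\}.
$$

This is summable over $j$ because $\kappa<1$. Similarly, the region $x<-K$ contributes $O(e^{-t_*K})$. We may therefore pass to the limit using (14), whose limit puts no mass on the boundary of the region. With (12), this gives

$$
\sqrt nM_*^{-n}\,\mathbb Ef(\zeta_n)1_{E_n}\to\frac1{t_*\omega\sqrt{2\pi}}\,\mathbb Ef(\zeta)\exp\Big\{\frac{t_*\|\zeta\|^2}{2H}\Big\}.
$$

Taking $f=1$ yields the formula for $\mathbb P(E_n)$. In particular, negligible events have conditional probability tending to zero.

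Taking ratios shows that, given $E_n$, the last $m-1$ coordinates of $\zeta_n$ converge to $N(0,J(1-\kappa)^{-1}I_{m-1})$. The limit of $\sqrt n\hat\gamma$ follows from (13). The bound on $\|\hat\beta\|$ follows from the bound on $\hat h$ in Step 4. Finally, a fixed deviation of a bounded sample mean from its $\tilde{\mathbb P}$-expectation is rare by Hoeffding's inequality, so Step 2 gives the last claim. ∎

**Proof of Theorem 3.4(a).** Here $\tilde{\mathbb P}=\mathbb P$. By (2) and Lemma 3.1, $G$ is positive off the ray through $\theta_{\bar s}$. So, for each $\eta>0$, with probability tending to one all descent directions have the form $h\theta(u)$ with $\|u\|<\eta$.

Since $\zeta_n=O_p(1)$, (9) and convexity give $\inf_uS_n(u)=S_n^0+O_p(1)$. Also $S_n^0/\sqrt n\to_dN(0,\omega^2)$. Hence $E_n$ and $\{S_n^0<0\}$ differ by an event of vanishing probability, and $\mathbb P(E_n)\to1/2$.

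We now argue on $E_n$, where $\hat u\to_p0$. By (10), $\Lambda_n(\hat u)=O_p(\sqrt n)$. If $\hat l\ge-K$ for a fixed $K$, then

$$
\Lambda_n(\hat u)\ge\sum_{i:Y_i=-1}[-K-Z_i]_+-\|\hat u\|\sum_i\|\bar W_i\| ,
$$

and the right side divided by $n$ has a positive probability limit. Thus $\hat l\to_p-\infty$ and $\hat h\to_p0$.

Define

$$
\Psi(s,l,\gamma)=W\big(1\{Y=-1,Z+\gamma'W>l\}-1\{Y=1,Z+\gamma'W<s\}\big).
$$

Almost surely, no hyperplane contains more than $m$ of the $\xi_i$. The first-order condition for $\gamma$ in the minimization of $S_n+\Lambda_n$ therefore gives

$$
\sum_i\Psi_i(s_*-\hat u_0,\hat l-\hat u_0,\hat\gamma)=O_p\big(\max_i\|W_i\|+\lambda_n\hat h\big)=o_p(\sqrt n).
$$

The functions $\Psi$ form a Donsker class, being built from half-space indicators with envelope $\|W\|$. They converge in $L^2$ to $\psi W$ as $(s,l,\gamma)\to(s_*,-\infty,0)$. Conditioning on $W$ shows that, uniformly in $(s,l)$,

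$$
\mathbb E\Psi(s,l,\gamma)=\big\{\phi(s)\Pi(s)+\phi(l)(1-\Pi(l))\big\}\gamma+O(\|\gamma\|^2).
$$

Asymptotic equicontinuity (van der Vaart, 1998, Lemma 19.24) now yields

$$
(H+o_p(1))\sqrt n\,\hat\gamma=-n^{-1/2}\sum_i\psi_iW_i+o_p(1).
$$

The normalized sum has covariance $JI_{m-1}$ and is uncorrelated with $S_n^0$. By the joint central limit theorem, it is asymptotically independent of $\{S_n^0<0\}$, which proves the claim. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Since $\Delta>0$, there is $\delta>0$ with $G(\theta)\ge4\delta\|\theta\|$ for all $\theta$. Lemma 3.1 also gives $G(\theta)\ge\Delta\|b\|$.

For the upper bound, apply Lemma A.3 to the whole space with $d=0$. For centered i.i.d. variables $T_i$ with variance $\sigma^2$, the Fuk–Nagaev inequality (Nagaev, 1979) states that

$$
\mathbb P\Big\{\sum_iT_i>x\Big\}\le n\mathbb P\{T_1>y\}+\Big(\frac{en\sigma^2}{xy}\Big)^{x/y},\qquad x,y>0.
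$$

Apply it to the centered $[R_i-K]_+$, with $x=\delta n$ and $y=x/k$, where $k$ exceeds the tail index $\nu$. Regular variation gives $\mathbb P(E_n)\le Cn\mathbb P\{R>n\}$.

For the lower bound, choose $K$ so large that the open set

$$
\mathcal O=\{x\in\mathbb R^m:-\Delta/2<x_1<-\Delta/4,\ \ x_2<-G(0,e_2)-1,\ \ \|x\|<K\}
$$

is nonempty. It contains a set $\{r_1<\|x\|\le r_2,\ x/\|x\|\in\mathcal S\}$ with $\mathcal S$ a spherical cap. Since

$$
\mathbb P\{nr_1<R\le nr_2\}\sim(r_1^{-\nu}-r_2^{-\nu})\mathbb P\{R>n\},
$$

we have $\mathbb P\{Y=-1,\xi/n\in\mathcal O\}\ge c\,\mathbb P\{R>n\}$ for large $n$.

Fix $0<\eta<\min\{\delta,1\}/2$. Let $A_i$ be the event that $Y_i=-1$, that $i$ is the only index with $\xi_i/n\in\mathcal O$, and that

$$
\sup_{\|\theta\|=1}\Big|n^{-1}\sum_{j\ne i}g(Y_j,a+b'\xi_j)-G(\theta)\Big|\le\eta .
$$

The requirements on the observations $j\ne i$ hold with probability tending to one. The $A_i$ are disjoint, so their union has probability at least $cn\mathbb P\{R>n\}$.

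On $A_i$, with $x=\xi_i/n$ and $n$ large,

$$
|G_n(\theta)/n-G(\theta)-b'x|\le2\eta\|\theta\|\quad\text{for all }\theta .
$$

Hence $G_n(0,e_2)<0<G_n(-1,0)$, and $E_n$ occurs.

Choose $\epsilon\in(0,1)$ with $\sqrt{2\epsilon}\,K\le\Delta/4$. If $\theta\notin\mathcal B_\epsilon$, then

$$
b'x\ge\|b\|(x_1-\sqrt{2\epsilon}\,K)\ge-\tfrac34\Delta\|b\|\ge-\tfrac34G(\theta),
$$

so $G_n(\theta)/n\ge(\delta-2\eta)\|\theta\|>0$. Thus $\hat\theta\in\mathcal B_\epsilon$ on each $A_i$. Combined with the upper bound, this gives $\liminf\mathbb P\{\hat\theta\in\mathcal B_\epsilon\mid E_n\}>0$. ∎

**Proof of Proposition 4.3.** Use the notation of Section 2.3 with $\xi=X$, so that $b=\beta$. Since $\Delta>0$, there is $c_0>0$ such that $G\ge2c_0$ on the half circle $\{\|\theta\|=1,\ b_1\ge0,\ b_2=0\}$.

Chernoff bounds and a finite cover show that, outside an event of probability $Ce^{-c_1n}$, we have $G_n\ge c_0n$ on this half circle and $\sum_i|W_i|\le n$. The constants do not depend on $\eta$, because $|W|$ is stochastically smaller than the absolute value of a standard normal variable. Outside that event,

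$$
G_n(\theta)\ge n\Big(c_0\sqrt{a^2+b_1^2}-|b_2|\Big)\quad\text{whenever }b_1\ge0 .
$$

So $N_n\le n/2$, and every descent direction satisfies $|b_2|>c_0b_1$.

Let $A$ be the event that either $W$ is drawn from its first component, or $Y=-1$ and $W<0$. Then $\mathbb P(A)\ge1-\eta$ and, for small $\eta$,

$$
\mathbb E\,g(Y,W)1_A\le\sqrt{2/\pi}\,\big(\eta^2-\eta(1-p)/2\big)<0 .
$$

Condition on $A$ occurring for every observation. The law of large numbers makes $(0,e_2)$ a descent direction with probability tending to one, so $\mathbb P(D_n)\ge(1-\eta)^n(1-o(1))$. If $1-\eta>e^{-c_1}$, the exceptional event has probability $o(\mathbb P(D_n))$. Lemma 2.1 completes the proof. ∎
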